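\documentclass[hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Diag}{Diag}

\title{Acceleration requires orthogonalization: optimal trade-offs for the symmetric eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much orthogonalization is needed to compute a dominant invariant subspace of dimension $p$ when products with the matrix have relative accuracy $e^{-b}$. For condition number $\kappa$, an error reduction by a factor $e^{\ell}$, and $R$ global synchronizations, the optimal number of matrix vector products is shown to be of order $p\ell\sqrt{\kappa}+p\ell^2\kappa/(bR)$. The lower bound applies to every method built from products and linear combinations, even with unlimited memory and exact knowledge of the spectrum. It holds once $p\gtrsim b\log^2\kappa$ and the order $n$ of the matrix and the error reduction are polynomially large. Limiting a method to $Rp^2$ inner products, or to $Rp^2$ vector updates, has the same effect whenever this allows at least one per product. A clipped Chebyshev iteration attains all three bounds. In particular, the $\mathcal{O}(np^2)$ work per step of accelerated block eigensolvers cannot in general be reduced by more than a factor $\mathcal{O}(b)$ without losing the acceleration, and the optimal operation count of such methods for sparse matrices is $np\sqrt{\kappa\min\{p,\kappa\}}$ up to logarithmic factors.
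\end{abstract}

\textbf{AMS:} 65F15, 65G50, 65Y20

\section{Introduction}\label{sec:intro}

A method that computes an invariant subspace of a large matrix spends its time on two tasks. It multiplies $p$ vectors by the matrix, and it keeps these vectors independent. For a sparse matrix of order $n$, the first task costs $\mathcal{O}(np)$ operations and needs only local communication. The second costs $\mathcal{O}(np^2)$ operations and a global synchronization. In electronic structure calculations, where $p$ is large, the second task is a well-known bottleneck, and much effort has gone into performing it less often \cite{Goedecker,VYP,ZSTC}.

The known methods fall into two groups. Let $\kappa$ be the width of the spectrum divided by the spectral gap. Block Lanczos and momentum methods need about $\sqrt{\kappa}$ block products, but they orthogonalize every few steps. Polynomial approximations of the spectral projector need no orthogonalization, but their degree is about $\kappa$. Alimisis, Saad and Vandereycken \cite{ASV} meet this tension when they compare Chebyshev subspace iteration with conjugate gradients on the Grassmann manifold. They observe that a Chebyshev filter of low degree loses acceleration, that one of high degree is unstable, and that the filter is not optimal for the subspace as a whole. Their own method often needs fewer products, but, like LOBCG \cite{Knyazev}, it forms $p\times p$ matrices of inner products at every step.

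It is natural to ask whether a better filter, basis or momentum rule could keep the $\sqrt{\kappa}$ rate and orthogonalize only rarely. We show that this is impossible in finite precision, and we find the exact order of what can be achieved. If products have relative error $e^{-b}$ and the error in the subspace is to be reduced by $e^\ell$, then
\begin{equation}\label{eq:intro}
N\;\asymp\; p\,\ell\sqrt{\kappa}+\frac{p\,\ell^2\kappa}{b\,R}
\end{equation}
matrix vector products are necessary and sufficient with $R$ synchronizations. The same law holds with $Rp^2\ge N$ inner products, or with $Rp^2\ge N$ vector updates. The precise statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}. The second term in \eqref{eq:intro} vanishes in exact arithmetic. Its proof rests on the observation that an entire run of any method can be summarized by one scalar polynomial, a Pl\"ucker coordinate, and that each synchronization enlarges the admissible dynamic range of this polynomial by only $\mathcal{O}(b)$ digits per column.

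The first term in \eqref{eq:intro} is known. Simchowitz, El Alaoui and Recht \cite{SER} prove it for a random start and arbitrary exact queries; see \cite{DEM} for linear systems. These bounds treat orthogonalization as free. Error analyses of $s$-step Lanczos \cite{CD,CGY} show how the conditioning of the basis limits that particular method, and communication lower bounds such as \cite{SCKD} apply to a fixed graph of operations. The noisy accelerated power method is analyzed sharply in \cite{AEM}, with a QR factorization at each step. Closest to our argument is the work of Musco, Musco and Sidford \cite{MMS}. Following Greenbaum \cite{Greenbaum}, they consider polynomials that approximate $1/x$ on tiny intervals around geometrically spread eigenvalues, and they show that the degree must be $\Omega(\kappa^{1/5})$. They stress that this is not a lower bound for algorithms. We borrow their way of placing eigenvalues. Our count of inner products is in the spirit of the data-rate theorems of control theory \cite{NE}. We know of no earlier lower bound for the invariant subspace problem that charges for orthogonalization.

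The first part of the paper describes the class of methods and reduces a run to a scalar polynomial. The second part proves the lower bound. We then present a method that attains it, and close with consequences for standard eigensolvers.

\section{Background and notation}

This section fixes the problem and defines the methods to which the lower bound applies.

\subsection{Notation and assumptions}

Let $A$ be real symmetric of order $n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The columns of $V=[v_1,\dots,v_p]$ are orthonormal eigenvectors for the $p$ largest ones, and they span the dominant subspace $\mathcal{V}$. After a shift and a scaling we have
\begin{equation}\label{eq:class}
-1\le\lambda_n\le\lambda_{p+1}\le 0<\delta\le\lambda_p\le\lambda_1\le w\le 1 .
\end{equation}
For given $n,p,\delta,w$, the set of such matrices is denoted by $\mathcal{A}$. The parameter $w$ measures the width of the wanted part of the spectrum. Formula \eqref{eq:intro} is the case $w=1$, with $\kappa=1/\delta$.

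Three more parameters describe the computation: the relative accuracy $u$ of a product, the tolerance $\epsilon\le 1/2$, and the quality $\tau\ge0$ of the initial guess. We set
\[
b=\log\frac1u,\qquad \ell=\log\frac{1}{\epsilon\,(\tau+n^{-1/2})},
\]
and assume throughout that
\begin{equation}\label{eq:standing}
\ell\ge1,\qquad \min\{n,e^{\ell}\}\ge (p\ell/\delta)^3,\qquad u\le\epsilon/n .
\end{equation}
This implies $\ell\le b$ and $\tau\le1/\epsilon$.

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The signs $\lesssim$ and $\asymp$ hide absolute constants. We will use that the singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt{k}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.

\subsection{Methods with inexact products}\label{sec:model}

Let $g_1,g_2,\dots$ be independent Gaussian vectors with mean zero and covariance $I/n$, so that $\|g_j\|\approx1$. A \emph{method with $N$ steps} generates vectors $y_1,\dots,y_N$. The first $p$ of them form the initial block $X_0$,
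\[
y_j=\tau v_j+g_j,\qquad j\le p .
\]
Thus $\tau=0$ is a random start, and a large $\tau$ is a warm start at an angle of about $1/\tau$. Every later step either draws a random vector $y_j=g_j$, or forms a nonzero linear combination and multiplies it by $A$:
\begin{equation}\label{eq:product}
x_j=\sum_{i<j}c^0_{ij}\,y_i,\qquad y_j=Ax_j+u\|x_j\|\,g_j .
\end{equation}
Linear combinations are exact. The type of step $j$ and its coefficients may depend in any measurable way on $A$, on a private random seed, and on $g_1,\dots,g_{j-1}$. The method \emph{succeeds} if the span of $y_1,\dots,y_N$ contains a $p$-dimensional subspace whose largest principal angle $\theta$ with $\mathcal{V}$ satisfies $\sin\theta\le\epsilon$. A method that stops early is padded with random vectors.

\paragraph{Measures of orthogonalization}
We consider three budgets, any of which may be infinite.
\begin{itemize}
\item The method has \emph{$R$ phases} if its steps split into at most $R$ consecutive groups, and the length, types and coefficients of each group are fixed before that group starts. Between phases there is a synchronization, at which the method may inspect everything computed so far.
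\item The method uses \emph{$P$ inner products} if its choices depend on the $g_j$ only through at most $P$ adaptively requested words from an alphabet of size $u^{-2}$. A word can hold an inner product in floating point format, but it may be any function of the past.
\item The method uses \emph{$S$ updates} if all the $x_j$ are obtained from the $y_i$ by a total of at most $S$ operations $\alpha z+\alpha' z'$ on stored vectors. The scalars are arbitrary real numbers.
\end{itemize}

\paragraph{Scope of the model}
The definition covers subspace iteration with any polynomial filter, the Lanczos method and its block, restarted and $s$-step forms, LOBCG, and the Riemannian methods of \cite{ASV,AVV}. It charges nothing for storage or for extracting the answer. It does not cover preconditioners, or operations that mix the entries of a vector other than through $A$. The Gaussian error in \eqref{eq:product} is an idealization of rounding. Since it does not depend on the method, a lower bound for it is stronger than one for adversarial errors of the same size.

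\section{Invariant subspaces and the Pl\"ucker perspective}\label{sec:plucker}

A general method is not a polynomial filter. It mixes columns, it adapts, and every error acts as a new starting vector. We show here that a successful run still gives rise to one scalar polynomial. In this section and the next we assume that $p\le N\le p\ell/\delta$ and that $p$ exceeds a large absolute constant. By \eqref{eq:standing} we then have $N^3\le n\le 1/u$.

\subsection{A linear recurrence}

For a product step let $\omega_j=\|x_j\|$. For the other steps let $x_j=0$ and $\omega_j=1/u$. Put $\Omega=\Diag(\omega_1,\dots,\omega_N)$, let $C^0=(c^0_{ij})$, and define
\[
Y=[y_1,\dots,y_N]\,\Omega^{-1},\qquad C=\Omega C^0\Omega^{-1},\qquad G=[g_1,\dots,g_N]+\tau[V,0].
\]
The matrix $C$ is strictly upper triangular, the columns of $YC$ are zero or have unit norm, and $Y=AYC+uG$. Hence, if the columns of $U$ are eigenvectors for one eigenvalue $\lambda$, then
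\begin{equation}\label{eq:transfer}
U^TY=u\,U^TG\,F(\lambda),\qquad F(z)=(I-zC)^{-1}=\sum_{j<N}z^jC^j .
\end{equation}
The matrix polynomial $F$ records how the run amplifies its own errors.

\subsection{The test matrix}\label{sec:test}

Let $\Xi\subset(\delta,w]$ be a set of at most $p/6$ points, called \emph{nodes}, to be chosen later. We take any $A$ with the following spectrum. Each node is an eigenvalue of multiplicity three. The other $k\ge p/2$ wanted eigenvalues equal $\delta$. The unwanted eigenvalues are the zeros $t_1,\dots,t_N$ of the Chebyshev polynomial of degree $N$ for $[-1,0]$, each with multiplicity at least $n/(2N)$. Let $U_i$ be an orthonormal basis of the eigenspace of $t_i$.

Since $n\ge N^3$, the Gaussian bound quoted above shows that the event $\cE$ on which
\[
\sigma_N(U_i^TG)^2\ge\frac1{8N},\qquad \|V^TG\|\le\tau+3\sqrt{N/n},\qquad \|g_j\|\le2
\]
hold for all $i,j$ has probability at least $0.99$. On $\cE$, the columns of $Y$ have norm at most $2$. These inequalities do not involve the coefficients, so we can use them however adaptively the coefficients were chosen.

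\begin{lemma}\label{lem:bulk}
On $\cE$, every $c\in\RR^N$ and $t\in[-1,0]$ satisfy
\[
u\,\|F(t)c\|\le4\sqrt N\,\|(I-VV^T)Yc\| .
\]
In particular, $\|C\|_F\le 4N/u\le u^{-2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:transfer},
\[
\|(I-VV^T)Yc\|^2=u^2\sum_i\|U_i^TGF(t_i)c\|^2\ge\frac{u^2}{8N}\sum_i\|F(t_i)c\|^2 .
\]
If $f$ is a polynomial of degree less than $N$ with Chebyshev coefficients $f_j$, discrete orthogonality gives $\sum_i f(t_i)^2=N(f_0^2+\frac12\sum_{j\ge1}f_j^2)$. The Cauchy--Schwarz inequality then gives $f(t)^2\le2\sum_if(t_i)^2$ on $[-1,0]$. We apply this to each entry of $F(t)c$. For the last claim, take $t=0$ and let $c$ run through the columns of $C$.
\end{proof}

\subsection{A filter for the subspace as a whole}

The next step uses a $k\times k$ minor of the transfer matrix. Although its entries have degree up to $N-1$, the minor has degree at most $N$ rather than $k(N-1)$. This is the source of the factor $p$ in \eqref{eq:intro}.

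\begin{proposition}\label{prop:q}
If $\cE$ holds and the method succeeds, there is a polynomial $q$ of degree at most $N$ such that
\[
|q|\le1\ \text{ on }[-1,0],\qquad \log|q(\delta)|\ge\frac{p\ell}4,\qquad |q(z)|\le\prod_{j\le k}\sigma_j(F(z))\ \text{ for all }z\in\mathbb{C}.
\]
\end{proposition}
\begin{proof}
Let $U$ be an orthonormal basis of the eigenspace of $\delta$. The projector $VV^T$ maps the successful subspace bijectively onto $\mathcal{V}$. Let $Z=YD$ be an orthonormal basis of the preimage of the range of $U$. Then $\sigma_k(U^TZ)\ge1/2$ and $\|(I-VV^T)Z\|\le\epsilon$. By Lemma~\ref{lem:bulk},
\[
\|F(t)D\|\le\beta_1:=4\sqrt N\epsilon/u\quad\text{on }[-1,0],
\]
and $t=0$ gives $\|D\|\le\beta_1$. The matrix $H=U^TG$ has norm at most $\beta_2:=3\sqrt N(\tau+n^{-1/2})$. Define
\[
q(z)=\frac{\det\big(HF(z)D\big)}{(\beta_1\beta_2)^k}
=\frac1{(\beta_1\beta_2)^k}\det\begin{pmatrix}I-zC&D\\-H&0\end{pmatrix}.
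\]
The two expressions agree because $\det(I-zC)=1$. The second shows that $\deg q\le N$, and the first gives both upper bounds on $|q|$. Finally, $uHF(\delta)D=U^TZ$ by \eqref{eq:transfer}, so
\[
|q(\delta)|\ge(2u\beta_1\beta_2)^{-k}=\big(e^\ell/(24N)\big)^k\ge e^{k\ell/2},
\]
where we used $e^\ell\ge N^3$.
\end{proof}

The Bernstein--Walsh inequality \cite{Ransford} for $[-1,0]$ shows that any polynomial of degree at most $N$ that is bounded by one on this interval satisfies
\begin{equation}\label{eq:BW}
\log|q(z)|\le 2N\log\big(\sqrt{|z|}+\sqrt{1+|z|}\,\big)\le2N\sqrt{|z|}.
\end{equation}
Taking $z=\delta$ in Proposition~\ref{prop:q} recovers the familiar bound
\begin{equation}\label{eq:first}
N\ge\frac{p\ell}{8\sqrt\delta}.
\end{equation}

\section{Lower bounds}\label{sec:lower}

To come close to \eqref{eq:first}, the polynomial $q$ has to grow exponentially on the wanted part of the spectrum. We first quantify this, using only small discs around the nodes. We then show that such growth has to be paid for by orthogonalization.

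\subsection{Polynomials that are small near the nodes}

Given $a\in[\delta,w/2]$, let $J=\lfloor\log_2(w/a)\rfloor$ and suppose that $p\ge18J$. For $0\le j<J$ set
\[
a_j=2^ja,\qquad m_j=\Big\lfloor\frac p{18}\Big(2^{-j}+\frac1J\Big)\Big\rfloor,\qquad \Xi_j=\{a_j(1+i/m_j):1\le i\le m_j\},
\]
and let $\Xi$ be the union of the $\Xi_j$. Then $|\Xi|\le p/6$, and
\begin{equation}\label{eq:mj}
a_jm_j\ge\frac{ap}{36},\qquad \sum_j\frac1{m_j}\le\frac{36J^2}p .
\end{equation}

\begin{lemma}\label{lem:potential}
There is an absolute constant $K_1\ge 36$ with the following property. Let $0<r\le a$ and $p\ge K_1J^2\log(1/r)$. Let $q$ have degree at most $N$, with $|q|\le1$ on $[-1,0]$ and
\[
\log|q(z)|\le B+B_\xi\qquad\text{for }\xi\in\Xi,\ |z-\xi|\le r,
\]
where $B,B_\xi\ge0$. Then
\[
\log|q(\delta)|\le K_1\sqrt{\frac{\delta a}{w}}\,N+K_1\sqrt{\frac\delta a}\,\Big(B+\frac1p\sum_{\xi\in\Xi}B_\xi\Big).
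\]
\end{lemma}
\begin{proof}
We may assume that $q$ is not constant. Let $h=\max\{\log|q|,0\}$ and
\[
W=\frac N{\sqrt w}+\int_{|t|\ge a}\frac{h(t)}{t^2}\,dt ,
\]
where the integral is over the real line. It is finite by \eqref{eq:BW}.

We first show that
\begin{equation}\label{eq:growth}
h(z)\lesssim W\sqrt{|z|\,x}\qquad\text{whenever }x\ge a,\ |z|\le x .
\end{equation}
For $x\ge1/5$ this follows from \eqref{eq:BW}. Otherwise take $y\in[4x,5x]$. The function $s=\sqrt{z/(y-z)}$ maps the plane cut along $(-\infty,0]$ and $[y,\infty)$ onto the right half-plane. It sends a boundary point $t$ to $\pm\mathrm{i}\varphi$, where $\varphi^2=t/(t-y)$. In the variable $s$, the function $q$ is rational with poles only at $\pm\mathrm{i}$, so $h$ is at most the Poisson integral of its boundary values. Only $t\le-1$ and $t\ge y$ contribute, and there $\varphi^2\ge1/2$. Since $|s|^2\le|z|/(3x)\le1/3$, the Poisson kernel is $\lesssim|s|/\varphi^2$. Moreover,
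\[
\frac{|d\varphi|}{\varphi^2}=\frac{y\,dt}{2|t|^{3/2}|t-y|^{1/2}} .
\]
It follows that
\[
h(z)\lesssim\sqrt{|z|\,x}\int_{|t|\ge a}\frac{h(t)\,dt}{|t|^{3/2}|t-y|^{1/2}} .
\]
The mean of $|t-y|^{-1/2}$ over $y\in[4x,5x]$ is $\lesssim|t|^{-1/2}$. Averaging over $y$ proves \eqref{eq:growth}.

Next, $h(z)$ is the mean of $\log|q(z)-e^{\mathrm{i}\theta}|$ over $\theta$. Thus
\[
h(z)=h_0+\int\log|z-\zeta|\,d\nu(\zeta)
\]
for a constant $h_0$ and a positive measure $\nu$ of mass at most $N$. Let $\nu(x)$ be the mass of the disc $|\zeta|\le x$. Since $h(0)=0$, Jensen's formula and \eqref{eq:growth} give, for $x\ge a$,
\begin{equation}\label{eq:zeros}
\nu(x)\le\max_{|z|=ex}h(z)\lesssim Wx,\qquad
\int_{|\zeta|>a}\frac{d\nu}{|\zeta|}\le\int_a^\infty\frac{\nu(x)}{x^2}\,dx\lesssim W\log\frac1r .
\end{equation}
In the last step we used $\nu(x)\le N\le W$ for $x\ge1$.

Let $h_r(t)$ be the mean of $h$ over the circle of radius $r$ around $t$, that is,
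\[
h_r(t)=h_0+\int\log\max\{|t-\zeta|,r\}\,d\nu(\zeta).
\]
Then $h\le h_r$ and $h_r(\xi)\le B+B_\xi$. On $[a_j,2a_j]$, the integrand has total variation at most $2\log(3/r)$ if $|\zeta|\le4a_j$, and at most $2a_j/|\zeta|$ otherwise. By \eqref{eq:zeros}, the variation of $h_r$ on this interval is $\lesssim a_jW\log(1/r)$. The mean of $h_r$ over the interval differs from its mean over $\Xi_j$ by at most this variation divided by $m_j$. Therefore
\[
\int_{a_j}^{2a_j}\frac{h(t)}{t^2}\,dt\lesssim\frac B{a_j}+\frac1{a_jm_j}\sum_{\xi\in\Xi_j}B_\xi+\frac{W\log(1/r)}{m_j}.
\]
By \eqref{eq:BW}, the ranges $t\le-1$ and $t\ge2^Ja\ge w/2$ contribute $\lesssim N/\sqrt w$ to $W$. Summing over $j$ and using \eqref{eq:mj}, we obtain
\[
W\lesssim\frac N{\sqrt w}+\frac1a\Big(B+\frac1p\sum_\xi B_\xi\Big)+\frac{J^2\log(1/r)}p\,W .
\]
For large $K_1$ the last term can be absorbed on the left. The result follows from \eqref{eq:growth} with $z=\delta$ and $x=a$.
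\end{proof}

From now on we take $r=u^6$.

\subsection{Synchronizations}

Within a phase, a method cannot cancel errors that it has not yet seen, so their amplification must show in the norms of its vectors. There is one difficulty: the size of an error depends on the earlier errors through $\|x_j\|$. This is why the nodes have multiplicity three. By Newton's theorem, the mean of $1/\|\cdot\|$ over a sphere in $\RR^3$ with centre $z$ and radius $t$ is $1/\max\{\|z\|,t\}$. Hence a standard Gaussian vector $\gamma\in\RR^3$ satisfies
\begin{equation}\label{eq:newton}
\EE\,\frac1{\|z+\alpha\gamma\|}\le\min\Big\{\frac1{\|z\|},\frac1{|\alpha|}\Big\}\qquad(z\in\RR^3,\ \alpha\in\RR).
\end{equation}

\begin{lemma}\label{lem:phases}
Suppose that the method has $R$ phases. On $\cE$, except for an event of probability $0.01$, we have $\|F(z)\|\le u^{-6R}$ for all $z$ within distance $r$ of a node.
\end{lemma}
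\begin{proof}
Fix a node $\xi$ with orthonormal eigenvectors $U\in\RR^{n\times3}$, and fix $i\le j$. Write $F^0=(I-\xi C^0)^{-1}$. By \eqref{eq:transfer},
\[
U^Ty_j=\sum_{l\le j}\alpha_l\,U^TGe_l,\qquad \alpha_l=u\,\omega_lF^0_{lj}.
\]
Condition on the history before step $i$. It determines whether $i$ and $j$ belong to the same phase, and we assume that they do. It then also determines the first $j$ columns of $C^0$, hence all the $F^0_{lj}$. Since $\omega_l$ is known before step $l$, and is deterministic for $l\le p$, the vector $U^Ty_j$ is a known vector plus $\sum_{l=i}^j\alpha_lU^Tg_l$, with each $\alpha_l$ known before step $l$. We apply the first bound in \eqref{eq:newton} for $l=j,\dots,i+1$ and the second for $l=i$. This shows that $|\alpha_i|/\|U^Ty_j\|$ has conditional expectation at most $\sqrt n$. On $\cE$ we have $\|y_j\|\le2\omega_j$, so
\[
|F_{ij}(\xi)|=\frac{|\alpha_i|}{u\,\omega_j}\le\frac{2|\alpha_i|}{u\,\|U^Ty_j\|}.
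\]

Split $C=C_1+C_2$, where $C_1$ is the block diagonal part defined by the phases. The entries just estimated are those of $(I-\xi C_1)^{-1}$. We sum them over $i,j,\xi$ and use Markov's inequality. On $\cE$, except with probability $0.01$, all nodes satisfy
\[
\|(I-\xi C_1)^{-1}\|\le200\,pN^2\sqrt n/u\le u^{-3}.
\]
By Lemma~\ref{lem:bulk}, $C_1$ and $C_2$ have norm at most $u^{-2}$. For $|z-\xi|\le r$, the matrix $F_1=(I-zC_1)^{-1}$ therefore has norm at most $2u^{-3}$. As $F_1C_2$ is strictly block upper triangular, $F(z)=\sum_{l<R}(zF_1C_2)^lF_1$. Thus $\|F(z)\|\le R\,(4u^{-5})^R\le u^{-6R}$.
\end{proof}

\subsection{Inner products and vector updates}

A method that synchronizes at every step may still use few inner products. To treat this case we measure the amplification by a volume. For a strictly upper triangular $C$, define
\[
\Phi(z,C)=\tfrac12\log\det\big(I+u^6F(z)^*F(z)\big)=\tfrac12\sum_{j=1}^N\log\big(\sigma_j(I-zC)^2+u^6\big).
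\]
The equality uses $\det(I-zC)=1$. Let $\widehat C$ be obtained by rounding each entry of $C$ down to a multiple of $r$. The function $\frac12\log(\sigma^2+u^6)$ has Lipschitz constant $u^{-3}/2$. On $\cE$ we have $\|zC-\xi\widehat C\|\le2u^4$ for $|z-\xi|\le r$, so Weyl's inequality gives $\Phi(z,C)\le\Phi(\xi,\widehat C)+1$. Consequently,
\begin{equation}\label{eq:volume}
\sum_{j\le k}\log\sigma_j(F(z))\le3kb+1+\Phi(\xi,\widehat C)\qquad\text{for }\xi\in\Xi,\ |z-\xi|\le r .
\end{equation}

We will show that a method with a small budget can produce only few matrices $\widehat C$, and that each one with large $\Phi$ is very unlikely. The count uses Warren's theorem in the form of \cite{PR,Warren}: $m$ real polynomials of degree at most $d$ in $v\le m$ variables take at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$.

\begin{lemma}\label{lem:count}
Suppose that the method uses $P$ inner products and $S$ updates, and fix its seed. There is a set $\mathcal{C}$ with $\log|\mathcal{C}|\lesssim b\,(N+\min\{P,S\})$ that contains $\widehat C$ whenever $\cE$ holds.
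\end{lemma}
\begin{proof}
With $P$ inner products there are at most $u^{-2P}$ possible matrices $C^0$. For each of them, the entries $c_{ij}=\omega_ic^0_{ij}\omega_j^{-1}$ are quadratic polynomials in $2N$ variables $\omega_i$ and $\omega_j^{-1}$, which we treat as independent.

With $S$ updates, we may assume $S\le N^2$, since this suffices to form any linear combinations. There are at most $(N+S+1)^{2S+N}$ ways to choose the operands of all updates and products. For each choice, the $c_{ij}$ are polynomials of degree at most $S+2$ in the $2S$ scalars and the $2N$ variables above.

In both cases $|c_{ij}|\le u^{-2}$ on $\cE$, so $\widehat C$ is determined by the signs of the polynomials $c_{ij}-lr$ with integers $|l|\le u^{-8}+1$. Their number and their degrees are at most $u^{-\mathcal{O}(1)}$. Warren's theorem gives the claim.
\end{proof}

\begin{lemma}\label{lem:ball}
On $\cE$, except for an event of probability $0.01$,
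\[
\sum_{\xi\in\Xi}\Phi(\xi,\widehat C)\lesssim b\,(N+\min\{P,S\}).
\]
\end{lemma}
\begin{proof}
Choose one unit eigenvector $v_\xi$ for each node, and let $\eta$ be the matrix with rows $\eta_\xi=v_\xi^TY$. Condition on the seed and on the components of all $g_j$ orthogonal to the $v_\xi$. By \eqref{eq:transfer},
\[
\eta_\xi(I-\xi C)=\bar\eta_\xi+u\,v_\xi^T[g_1,\dots,g_N],\qquad \bar\eta_\xi=u\tau\,v_\xi^T[V,0],
\]
and $\|\bar\eta_\xi\|\le1$. By induction on $j$, the first $j-1$ columns of $\eta$ determine $g_1,\dots,g_{j-1}$, and hence column $j$ of $C$. Given these columns, column $j$ of $\eta$ is Gaussian with covariance $(u^2/n)I$. Multiplying the conditional densities, we see that $\eta$ has density $f_{C(\eta)}(\eta)$, where
\[
f_{C'}(\eta)=\Big(\frac n{2\pi u^2}\Big)^{N|\Xi|/2}\exp\Big(-\frac n{2u^2}\sum_\xi\|\eta_\xi(I-\xi C')-\bar\eta_\xi\|^2\Big).
\]

Fix $C'\in\mathcal{C}$, and suppose that $\cE$ holds and $\widehat C=C'$. Then $\|\eta\|_F^2\le4N$, $\|C-C'\|\le Nr$, and both matrices have norm at most $2u^{-2}$. The exponents in $f_C$ and $f_{C'}$ thus differ by at most
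\[
\frac n{2u^2}\cdot2N^{3/2}r\cdot16\sqrt Nu^{-2}\le1 .
\]
Under the probability density $f_{C'}$, the rows $\eta_\xi$ are independent Gaussian vectors with covariances $\Gamma_\xi=(u^2/n)(I-\xi C')^{-T}(I-\xi C')^{-1}$. Whatever their means are,
\[
\EE\exp\Big(-\frac{\|\eta_\xi\|^2}{8N}\Big)\le\det\Big(I+\frac{\Gamma_\xi}{4N}\Big)^{-1/2}\le e^{-\Phi(\xi,C')},
\]
because $u^2/(4Nn)\ge u^6$. By Markov's inequality, the set $\|\eta\|_F^2\le4N$ has mass at most $e^{1/2}\prod_\xi e^{-\Phi(\xi,C')}$ under $f_{C'}$. Hence
\[
\Pr\big(\cE\text{ and }\widehat C=C'\big)\le e^{3/2}\exp\Big(-\sum_\xi\Phi(\xi,C')\Big).
\]
We sum this over those $C'\in\mathcal{C}$ for which $\sum_\xi\Phi(\xi,C')>\log|\mathcal{C}|+7$, and apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{The trade-off}

We can now combine the estimates.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K>0$ such that the following holds. Assume \eqref{eq:standing} and $p\ge Kb\log^2(2w/\delta)$. Suppose that a method with $N$ steps, $R$ phases, $P$ inner products and $S$ updates succeeds with probability at least $1/10$ for every $A\in\mathcal{A}$. Then
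\begin{equation}\label{eq:lower}
N\ge c\,\Big(\frac{p\ell}{\sqrt\delta}+\frac{p\ell^2\sqrt w}{b\,\delta\,\rho}\Big),\qquad
\rho=\min\Big\{R,\ 1+\frac{N+P}{p^2},\ 1+\frac{N+S}{p^2}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\ell\le b$ and $\rho\ge1$, we may assume $N\le p\ell/\delta$. The test matrix with no nodes gives \eqref{eq:first}. It remains to prove that $N$ is at least a constant times the second term, for finite $\rho$. Define
\[
a=w\Big(\frac{p\ell}{8K_1N\sqrt\delta}\Big)^2 .
\]
By \eqref{eq:first}, $a\le w/2$. If $a<\delta$, then $N>p\ell\sqrt w/(8K_1\delta)$ and we are done. Otherwise we use the test matrix with the nodes that belong to $a$. The hypotheses of Lemma~\ref{lem:potential} on $p$ and $r=u^6$ hold if $K$ is large.

With probability at least $0.07$, the method succeeds, $\cE$ holds, and the exceptional events of Lemmas~\ref{lem:phases} and~\ref{lem:ball} do not occur. Take such a run and its polynomial $q$ from Proposition~\ref{prop:q}. If $\rho=R$, then Lemma~\ref{lem:phases} allows us to take $B=6kbR$ and $B_\xi=0$ in Lemma~\ref{lem:potential}. Otherwise, by \eqref{eq:volume}, we can take $B=3kb+1$ and $B_\xi=\Phi(\xi,\widehat C)$, and use Lemma~\ref{lem:ball}. In both cases $B+p^{-1}\sum_\xi B_\xi\le K_2\,pb\rho$ for an absolute constant $K_2$. Lemma~\ref{lem:potential} now gives
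\[
\frac{p\ell}4\le\frac{p\ell}8+K_1K_2\sqrt{\frac\delta a}\,pb\rho
=\frac{p\ell}8+\frac{8K_1^2K_2\,N\delta\,b\rho}{\ell\sqrt w},
\]
which is the required bound.
\end{proof}

Observe that the test matrix is specified only through its spectrum, and that this spectrum depends on the method only through $N$.

\section{An optimal accelerated method}\label{sec:upper}

The lower bound suggests how to save orthogonalizations. A filter should be steep at the gap, but it should stop growing on the wanted eigenvalues. We first apply a polynomial that clips the spectrum in this way, and then accelerate by a Chebyshev recurrence whose momentum is kept through the normalizations. The two ingredients are familiar: running an accelerated method on a filtered matrix is the idea of \cite{FS}, and normalizing two consecutive blocks together is taken from \cite{XHDMR}. What we add is the choice of the filter and of its degree.

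\subsection{A clipping polynomial}

\begin{lemma}\label{lem:clip}
There is an absolute constant $c_0\in(0,1/2]$ such that, for every integer $d$ with $w^{-1/2}\le d\le2\sqrt w/\delta$, some polynomial $\psi$ of degree less than $2d$ satisfies
\[
0\le\psi\le1\ \text{ on }[-1,0],\qquad 1+\gamma\le\psi\le2\ \text{ on }[\delta,w],\qquad\text{where }\gamma=c_0d\delta/\sqrt w .
\]
\end{lemma}
\begin{proof}
Write $x=\frac{w-1}2+\frac{w+1}2\cos\theta$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $x=0$. Then
\[
|dx/d\theta|=\sqrt{(1+x)(w-x)}\le\sqrt w+|\theta-\theta_0| .
\]
With the Fej\'er kernel $\chi(\theta)=\big(\sin(d\theta/2)/(d\sin(\theta/2))\big)^2$, the function $f(x)=\chi(\theta-\theta_0)+\chi(\theta+\theta_0)$ is a polynomial in $x$ of degree less than $d$. It satisfies $0\le f\le2\min\{1,\pi^2/(d|\theta-\theta_0|)^2\}$, so
\[
\int_{-1}^wf^2\,dx\lesssim\frac{\sqrt w}d+\frac1{d^2}\lesssim\frac{\sqrt w}d .
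\]
For $x\in[0,\delta]$ we have $|\theta-\theta_0|\le\int_0^\delta(w-t)^{-1/2}dt\le2\delta/\sqrt w\le4/d$, and hence $f(x)\ge(\frac12\sin2)^2\ge1/5$. The increasing polynomial
\[
\psi(x)=1+\int_0^xf^2\,dt\Big/\int_{-1}^wf^2\,dt
\]
has the stated properties.
\end{proof}

The resulting method is Algorithm~\ref{alg:clip}. The matrix $\widehat A$ is never formed. It is applied by summing its Chebyshev expansion on $[-1,w]$, with the terms generated by the usual three-term recurrence.

\begin{algorithm}
\caption{$\texttt{Clipped Chebyshev Iteration}(A,X_0,d,T)$}\label{alg:clip}
\begin{algorithmic}[1]
\State \textbf{Start:} Set $X:=X_0$, $X':=0$, $s:=\lfloor b/40\rfloor$ and $\widehat A:=\psi(A)-\frac\gamma2I$.
\For{$j=1,\dots,T$}
\State Update $(X,X'):=(2\widehat AX-X',\,X)$.
\If{$s$ divides $j$ and $j<T$}
\State Compute $H:=X^TX+X'^TX'$.
\State Update $(X,X'):=(XH^{-1/2},\,X'H^{-1/2})$.
\EndIf
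\EndFor
\State \Return $X'$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence with inexact operations}

For the upper bound we allow more errors than in \S\ref{sec:model}, and they may be adversarial. A product $Ax$ has an error of norm at most $2u\|x\|$, an update $\alpha z+\alpha'z'$ has an error of norm at most $2u(\|\alpha z\|+\|\alpha'z'\|)$, and an inner product $z^Tz'$ has an error of at most $nu\|z\|\|z'\|$. The coefficients of $\psi$ and the $p\times p$ inverse square roots are taken to be exact.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that the following holds. Assume \eqref{eq:standing} and $u\le(\epsilon/n)^K$, and let $\rho\ge1$ be an integer. There are $d$ and $T$ such that, for every $A\in\mathcal{A}$ and with probability at least $0.95$ over $X_0$, Algorithm~\ref{alg:clip} returns a basis of a $p$-dimensional subspace with $\sin\theta\le\epsilon$. Its cost satisfies
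\[
N\lesssim\frac{p\ell}{\sqrt\delta}+\frac{p\ell^2\sqrt w}{b\,\delta\,\rho},\qquad R\le\rho,\qquad P\le2(\rho-1)p^2,\qquad S\lesssim N+(\rho-1)p^2 .
\]
\end{theorem}
\begin{proof}
We write $\poly$ for any quantity bounded by $(n/\epsilon)^{\mathcal{O}(1)}$. This includes $p$, $d$, $1/\gamma$ and $e^\ell$. For large $K$, each such quantity is smaller than any fixed power of $1/u$ that we need.

\emph{The exact recurrence.} Line 3 multiplies $Z=[X;X']\in\RR^{2n\times p}$ by
\[
\cM=\begin{pmatrix}2\widehat A&-I\\I&0\end{pmatrix},\qquad\|\cM\|\le5,\quad\|\cM^{-1}\|\le5 .
\]
An eigenvalue $\beta$ of $\widehat A$ gives the eigenvalues $\zeta_\pm=\beta\pm\sqrt{\beta^2-1}$ of $\cM$, with eigenvectors $(\zeta_\pm,1)^T$ in the corresponding plane. For the wanted eigenvalues, $\beta\in[1+\gamma/2,2]$, so $1+\sqrt\gamma\le\zeta_+\le4$ and $0<\zeta_-\le1$. For the others, $|\beta|\le1-\gamma/2$, so $|\zeta_\pm|=1$. In all cases $|\zeta_+-\zeta_-|\ge\sqrt\gamma$. The matrix $\cW$ of these eigenvectors thus satisfies $\|\cW\|\lesssim1$ and $\|\cW^{-1}\|\lesssim\gamma^{-1/2}$.

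Partition $\cW^{-1}Z=[Z_1;Z_2;Z_3]$ according to the wanted $\zeta_+$, the wanted $\zeta_-$, and the rest. The numbers $\theta_i=\|Z_iZ_1^{-1}\|$, $i=2,3$, depend only on the range of $Z$. Since $V^TX'=Z_1+Z_2$, the range of $X'$ has dimension $p$ and satisfies
\begin{equation}\label{eq:tan}
\tan\theta\le\sqrt2\,\theta_3/(1-\theta_2)\qquad\text{if }\theta_2<1 .
\end{equation}

\emph{The initial block.} Write $X_0=\tau V+G_0$. By Markov's inequality, $\|G_0\|\le10\sqrt p$ and $\|V^TG_0\|\le10p/\sqrt n$ each hold with probability $0.99$. A $p\times p$ matrix with independent Gaussian entries of variance $1/n$ and arbitrary means has $\sigma_p\le t$ with probability at most $2.35\,t\sqrt{pn}$ \cite[Theorem~3.3]{SST}. We use this if $\tau\le20p/\sqrt n$, and the triangle inequality otherwise. With probability $0.97$, we get $\sigma_p(V^TX_0)\gtrsim(\tau+n^{-1/2})/p^{3/2}$. At the start, therefore,
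\[
\theta_2=1,\qquad\theta_3\lesssim\gamma^{-1/2}p^2\,\epsilon\,e^\ell,\qquad\cond(Z)\le\poly .
\]

\emph{The errors in one phase.} An error in the three-term recurrence is propagated by a Chebyshev polynomial of the second kind, which has norm at most $2d$. The Chebyshev coefficients of $\psi-\gamma/2$ are at most $4$ in modulus. Hence $\widehat Ax$ is computed with an error $\lesssim d^3u\|x\|$. Suppose that a phase of $s'\le s$ steps starts with $\cond(Z)\le\poly$. It computes $\widetilde Z=\cM^{s'}Z+E$ with
\[
\|E\|\le\poly\cdot u\,s\,6^s\|Z\|\le u^{3/4}\sigma_p(Z),
\]
because $25^s\le u^{-1/12}$. As $\sigma_p(\cM^{s'}Z)\ge5^{-s}\sigma_p(Z)$, we have $\cond(\widetilde Z)\le u^{-1/8}$. The computed symmetric matrix $H$ then differs from $\widetilde Z^T\widetilde Z$ by at most $u^{1/2}\sigma_p(\widetilde Z)^2$. So $H$ is positive definite, and the singular values of $\widetilde ZH^{-1/2}$ lie in $[0.9,1.1]$. The error $E'$ in this last product has norm at most $\poly\cdot u^{7/8}$, which gives $\|E'H^{1/2}\|\le u^{3/4}\sigma_p(Z)$. In conclusion, the next phase starts with $\cond(Z)\le2$, and every phase produces a basis of the range of $\cM^{s'}Z+E$ for some $E$ with $\|E\|\le u^{1/2}\sigma_p(Z)$.

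\emph{Contraction.} We have $\sigma_p(Z)\|Z_1^{-1}\|\le\|ZZ_1^{-1}\|\le\|\cW\|(1+\theta_2+\theta_3)$. As long as $\theta_2,\theta_3\le\poly$, it follows that
\[
\|\cW^{-1}EZ_1^{-1}\|\le\poly\cdot u^{1/2}\le\epsilon\sqrt\gamma/32=:\varepsilon_1 .
\]
The phase thus replaces $\theta_i$ by a number that is at most
\[
\frac{\theta_i+\varepsilon_1}{(1+\sqrt\gamma)^{s'}-\varepsilon_1}\le\max\{\theta_i,\epsilon/4\}\,(1+\sqrt\gamma)^{-s'/2}.
\]
Here we used $(1+t/8)/(1-t/8)\le\sqrt{1+t}$ for $0\le t\le1$. By induction, the $\theta_i$ remain bounded by $\poly$. Since $\gamma\ge c_0\delta$ and $\log(p/\delta)\le\ell$, they satisfy $\theta_2\le1/4$ and $\theta_3\le\epsilon/4$ after $T=\lceil K_3\ell/\sqrt\gamma\,\rceil$ steps, for an absolute constant $K_3$. Then \eqref{eq:tan} gives the required accuracy.

\emph{The cost.} Choose
\[
d=\Big\lceil\max\Big\{\frac1{\sqrt w},\ \frac{K_4\,\ell^2\sqrt w}{\delta\,b^2\rho^2}\Big\}\Big\rceil
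\]
with an absolute constant $K_4$ so large that $T\le\rho s$. As $b\ge K\ell$ and $\delta\le w$, this $d$ lies in the range of Lemma~\ref{lem:clip} for large $K$. There are at most $\rho-1$ normalizations, each with at most $2p^2$ inner products and $2p^2$ updates. Every product is accompanied by $\mathcal{O}(1)$ updates. Finally, $N\le2dpT\lesssim p\ell\,(d\sqrt w/\delta)^{1/2}$, which is the stated bound.
\end{proof}

\section{Consequences for standard methods}

In this section we assume the hypotheses of both theorems, and we consider methods that succeed on all of $\mathcal{A}$ with probability at least $0.9$. The Gaussian errors in \eqref{eq:product} obey the bounds of Theorem~\ref{thm:upper} with probability $0.99$, so Algorithm~\ref{alg:clip} is such a method. The two theorems therefore agree up to absolute constants for every number of phases, and for every budget of inner products or updates that is at least a sufficiently large multiple of $N$.

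\subsection{Methods with the optimal number of products}

\begin{corollary}\label{cor:accelerated}
Let $\rho_*=(\ell/b)\sqrt{w/\delta}$. Every method with $N\le\alpha\,p\ell/\sqrt\delta$ satisfies
\[
R\gtrsim\rho_*/\alpha,\qquad p^2+N+\min\{P,S\}\gtrsim p^2\rho_*/\alpha .
\]
Conversely, $N\lesssim p\ell/\sqrt\delta$ is achieved with $\lceil\rho_*\rceil$ phases, at most $2p^2\rho_*$ inner products, and $\mathcal{O}(N+p^2\rho_*)$ updates.
\end{corollary}
\begin{proof}
Solve \eqref{eq:lower} for $\rho$, and apply Theorem~\ref{thm:upper} with $\rho=\lceil\rho_*\rceil$.
\end{proof}

Take $w=1$ and a small gap. A method of block size $p$ that performs $s$ block products between synchronizations has $N\ge psR$. It can be within a constant factor of the accelerated rate only if $s\lesssim b$, whatever polynomial basis it uses. A limit on the degree of a filter has long been part of practical subspace iteration \cite{Rutishauser}, and the corollary shows that it is not a defect of the Chebyshev choice. Likewise, an accelerated method needs on average $\Omega(p^2/b)$ inner products and $\Omega(p^2/b)$ updates per block product. The $\mathcal{O}(p^2)$ of each used by LOBCG and by Riemannian conjugate gradients are within a factor $\mathcal{O}(b)$ of this.

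\subsection{Total work}

When products are cheap, it pays to give up part of the acceleration. Suppose that a step costs as much as $\mu\ge1$ vector operations, and measure the work by $\mu N+P+S$, in units of $\mathcal{O}(n)$ flops.

\begin{corollary}\label{cor:work}
Let $Q=p\ell^2\sqrt w/(b\delta)$. The smallest possible worst-case work is of order
\[
\frac{\mu p\ell}{\sqrt\delta}+\min\big\{\mu Q,\ p\sqrt{\mu Q}\big\}.
\]
\end{corollary}
\begin{proof}
A method with work at most $L$ fits the budgets $N=\lfloor L/\mu\rfloor$ and $P=\lfloor L\rfloor$. Theorem~\ref{thm:lower} gives $L\gtrsim\mu p\ell/\sqrt\delta$ and $L(1+2L/p^2)\gtrsim\mu Q$, which is the lower bound. For the upper bound, take $\rho=\lceil\sqrt{\mu Q}/p\rceil$ in Theorem~\ref{thm:upper}.
\end{proof}

For $\mu=\mathcal{O}(1)$, $w=1$ and $\ell\asymp b\asymp\log n$, the optimal count is $np\sqrt{\kappa\min\{p,\kappa\}}$ flops up to logarithmic factors. Accelerated methods that orthogonalize at every step \cite{AEM,AVV,XHDMR} have the bound $np^2\sqrt\kappa$, and expansions of the projector \cite{Goedecker}, applied to $p$ vectors, have the bound $np\kappa$. For $p\le\kappa$, Algorithm~\ref{alg:clip} improves on these by the factors $\sqrt p$ and $\sqrt{\kappa/p}$, respectively.

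\section{Conclusion}

We determined, up to constants, how matrix vector products trade against orthogonalization when a dominant subspace is computed with inexact products. Square-root acceleration requires about $(\ell/b)\sqrt{w/\delta}$ full orthogonalizations, from a random start as well as from a warm start. With fewer, the number of products grows in inverse proportion. One clipped Chebyshev iteration is optimal along the whole curve.

Some cases remain open. The lower bound needs $n$ to be polynomially large in $p/\delta$, and it is proved for the Gaussian error model rather than for a specific floating point format. Budgets of fewer than one inner product per product are not matched in general. Finally, Algorithm~\ref{alg:clip} uses the spectral bounds \eqref{eq:class}, and we do not know whether a parameter-free method like those of \cite{ASV} can attain the same trade-off.

\end{document}
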